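\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\pf}{{\sf pf}}
\newcommand{\no}{{\sf no}}
\newcommand{\Su}{{\sf S}}
\newcommand{\Wu}{{\sf W}}

\title{Interaction Can Replace Direct Links:\\ Two-way Interference Channels with Three or More Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian two-way interference channel (IC) with $K\ge3$ pairs and fully interactive coding. In each direction, the direct links share one strength exponent and the cross links share another. The gains themselves are algebraically independent, as almost all gains are. We determine the tradeoff between the forward and backward sum generalized degrees of freedom (GDoF), except when one direction has very strong interference and the other has much weaker cross links. When only one direction carries messages, we determine the sum GDoF for all exponents.

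With two pairs and the same strengths in both directions, interaction cannot increase the total GDoF. We show that a third pair changes this. Under strong interference both directions then reach their perfect-feedback GDoF at once, even if the channel is reciprocal. In particular, with no direct links at all, each of the $2K$ messages gets half a degree of freedom. The main tool is a form of interference alignment in which users differentiate their signals with respect to the channel gains.
\end{abstract}

\section{Introduction}

Feedback can increase the capacity of an interference channel (IC) by an unbounded amount~\cite{SuhTse}. In a two-way network, however, feedback travels over a backward IC that could have carried data. Suh, Wang and Tse~\cite{SWT} asked whether a gain survives once this cost is counted, and showed that it can. Suh, Cho and Tse~\cite{SCT} then found the exact tradeoff between the forward and backward sum rates. Both papers treat two pairs in the deterministic model of~\cite{ADT}.

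In these results a net gain requires a mismatch between the two directions. If the directions have the same strengths, there is none. Results for larger networks point the same way: with $K$ pairs and generic links of equal strength, interaction adds no degrees of freedom~\cite{CJ09,CDK}.

There is also a concrete obstacle to obtaining a gain with many pairs. A signal that is fed back and sent again reaches each receiver as a new mixture of the old messages. Aligning these mixtures imposes on the order of $K^2$ conditions, while scaling the signals gives the users only on the order of $K$ parameters. The conditions collapse if all cross gains are equal, but not if the gains are generic.

We remove this obstacle for every $K\ge3$, at the level of generalized degrees of freedom (GDoF). Let $(n,m)$ be the strength exponents of the forward direct and cross links, and let $(\tilde n,\tilde m)$ be the backward ones. For algebraically independent gains we prove the following.
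\begin{itemize}
\item If $m-2n\le\tilde m$ and $\tilde m-2\tilde n\le m$, the region of forward and backward GDoF per pair is the two-pair region of~\cite{SCT} \emph{with its cutset bound deleted}.
\item Consequently, if both directions have exponents $(n,m)$ with $m>2n$, interaction raises every message from $n$ to $m/2$. The ratio is unbounded, and the channel may be reciprocal.
\item If there are no backward messages, we find the sum GDoF for all exponents. Under very strong forward interference, each unit of feedback yields $K-1$ units of forward rate until the perfect-feedback value is reached.
\end{itemize}

Our schemes treat symbols as rational functions of the gains. A receiver that holds an entry of the interference $Ae$ can differentiate it and obtain an entry of $A\,\partial e+(\partial A)e$. The senders can reproduce the first term by transmitting $\partial e$. The matrix $\partial A$ in the second term can be any matrix with zero diagonal. This supplies the missing $K(K-1)$ parameters at no cost in GDoF.

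{\bf Related Work:}
Two pairs with the same channel in both directions were studied in~\cite{Sahai,CD}. For $K$ users with \emph{equal} cross gains, the GDoF was found in~\cite{JV} without feedback and in~\cite{MTP} with free feedback. Free feedback over rank-deficient links is treated in~\cite{Chae}. For generic gains and no backward messages, \cite{GKV,Ntranos} use interaction to align exactly when $K$ is small. The scheme of~\cite{GKV} with a single reverse transmission is reported there to have no solution for $K=5,6$.

Several ingredients of our proofs come from earlier work. Signaling with polynomials in the gains is due to~\cite{CJ08,Motahari}. Making a generic channel act as a different one by substituting variables is the idea of Shomorony and Avestimehr~\cite{SA}. Decoding in reverse order is the retrospective decoding of~\cite{SCT}. Our Type II scheme and the second Type III scheme extend the two schemes of that paper, which also uses the decomposition into chains. Our sum bound extends one of~\cite{SCT} and is proved by dependence balance~\cite{HW}. To our knowledge, alignment by differentiation and the Type I scheme are new.

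\section{Model}

For $k=1,\dots,K$, user $k$ has a message $W_k$ for user $\tilde k$, and user $\tilde k$ has a message $\tilde W_k$ for user $k$. All messages are independent and uniform. At time $i$, users $\tilde k$ and $k$ respectively receive
\begin{align*}
Y_{ki}&=P^{n/2}h_{kk}X_{ki}+P^{m/2}\sum_{j\ne k}h_{kj}X_{ji}+Z_{ki},\\
\tilde Y_{ki}&=P^{\tilde n/2}\tilde h_{kk}\tilde X_{ki}+P^{\tilde m/2}\sum_{j\ne k}\tilde h_{kj}\tilde X_{ji}+\tilde Z_{ki}.
\end{align*}
The exponents are nonnegative reals. The gains are real, constant and known to everyone, and the noises are independent $\mathcal N(0,1)$. The input $X_{ki}$ is a function of $(W_k,\tilde Y_k^{i-1})$, and $\tilde X_{ki}$ is a function of $(\tilde W_k,Y_k^{i-1})$. In a code of length $N$, every transmitted sequence has energy at most $N$. Each user decodes from its outputs and its own message. Rates are achievable if the error probability can be made to vanish.

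We call the gains \emph{generic} if the $K^2$ numbers $h_{kj}$ are algebraically independent over $\mathbb Q$, and the same holds for the $K^2$ numbers $\tilde h_{kj}$. The two families may be related, so $\tilde h_{kj}=h_{jk}$ is allowed. If $n=0$, we impose the condition only on the forward cross gains, and the direct gains may be anything, including zero. The same applies when $\tilde n=0$.

Put $\ell=\frac12\log P$. The GDoF region $\mathcal D$ is the closure of the set of nonnegative $(d,\tilde d)$ for which there are achievable rates, one tuple for each $P$, with
\[
\liminf_{P\to\infty}\frac{\sum_kR_k}{K\ell}\ge d,\qquad
\liminf_{P\to\infty}\frac{\sum_k\tilde R_k}{K\ell}\ge\tilde d .
\]
The familiar per-user values with perfect feedback and with no feedback~\cite{SuhTse,ETW} are
\[
d_\pf=\max\left(n-\tfrac m2,\tfrac m2\right),\qquad
d_\no=\min\{n,\ \max(n-m,m),\ d_\pf\}.
\]
We define $\tilde d_\pf$ and $\tilde d_\no$ in the same way. Applying the bounds of~\cite{ETW} to every two users shows that a non-interactive code has $d\le d_\no$ and $\tilde d\le\tilde d_\no$.

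\section{Main Results}

For $\kappa\ge1$, let $\mathcal R(\kappa)$ be the set of nonnegative $(d,\tilde d)$ such that
\begin{align}
d&\le d_\pf,\qquad \tilde d\le\tilde d_\pf,\label{eq:pf}\\
d+\tilde d&\le\max(n-m,m)+\max(\tilde n-\tilde m,\tilde m),\label{eq:sum}\\
d&\le n+\kappa\tilde m/2+(K-1)(\tilde d_\pf-\tilde d),\label{eq:cut1}\\
\tilde d&\le\tilde n+\kappa m/2+(K-1)(d_\pf-d).\label{eq:cut2}
\end{align}

\begin{theorem}[Achievability]\label{thm:in}
If $K\ge3$ and the gains are generic, then $\mathcal R(1)\subseteq\mathcal D$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:in}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]\label{thm:out}
If $K\ge2$ and all cross gains are nonzero, then $\mathcal D\subseteq\mathcal R(K-1)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:out}.
\end{IEEEproof}

\begin{theorem}[GDoF Region]\label{thm:region}
Let $K\ge3$, let the gains be generic, and suppose that
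\begin{equation}\label{eq:bal}
m-2n\le\tilde m\qquad\text{and}\qquad\tilde m-2\tilde n\le m .
\end{equation}
Then $\mathcal D$ is the set of nonnegative pairs satisfying \eqref{eq:pf} and \eqref{eq:sum}.
\end{theorem}
\begin{IEEEproof}
Condition \eqref{eq:bal} gives $d_\pf\le n+\tilde m/2$ and $\tilde d_\pf\le\tilde n+m/2$. Hence \eqref{eq:pf} implies \eqref{eq:cut1} and \eqref{eq:cut2} for every $\kappa\ge1$, and the two bounds agree.
\end{IEEEproof}

Condition \eqref{eq:bal} holds whenever $m=\tilde m$, whatever the direct links are. It also holds whenever $m\le2n$ and $\tilde m\le2\tilde n$. It is not needed if the backward IC is used only for feedback.

\begin{theorem}[Forward Messages Only]\label{thm:one}
Let $K\ge3$ and let the gains be generic. For all exponents, the largest $d$ with $(d,0)\in\mathcal D$ is
\[
\begin{cases}
\min\{d_\no+(K-1)\max(\tilde n,\tilde m),\ d_\pf\},& m>2n,\\
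\min\{d_\no+\max(\tilde n-\tilde m,\tilde m),\ d_\pf\},& 3m<2n,\\
d_\no,&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:one}.
\end{IEEEproof}

{\bf Net Gain Without Mismatch:}
Let $(\tilde n,\tilde m)=(n,m)$. For two pairs, the cutset bound gives $d+\tilde d\le2n$. Together with Theorem~\ref{thm:out}, this yields $d+\tilde d\le2d_\no$, so interaction adds nothing to the total. For $K\ge3$, generic gains and $m\ge n$, Theorem~\ref{thm:region} gives instead
\[
\mathcal D=[0,m/2]\times[0,m/2].
\]
With $(n,m)=(1,4)$, interaction doubles the GDoF of both directions. With $(n,m)=(0,1)$ and $h_{kk}=\tilde h_{kk}=0$, a non-interactive code conveys nothing. An interactive code attains $K$ degrees of freedom in total, as many as if the direct links were as strong as the cross links.

\section{Proof of Achievability}\label{sec:in}

{\bf An Algebraic Model:}
We design the schemes for a noiseless model with integer exponents, and then transfer them to the Gaussian channel.

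Symbols belong to a field $\mathbb F$ of rational functions over $\mathbb Q$ in finitely many indeterminates. A \emph{signal} is a vector in $\mathbb F^K$. We say that the users on one side \emph{know} a signal if the $k$th of them holds its $k$th entry, for every $k$. One forward use takes $q=\max(n,m)$ signals $x$, one per level, and returns
\begin{equation}\label{eq:alg}
y=A\Pi x+D\Sigma x,\qquad \Pi=\Gamma^{q-m},\quad\Sigma=\Gamma^{q-n}.
\end{equation}
Here $\Gamma$ is the down-shift on the $q$ levels, $A$ is a $K\times K$ matrix with zero diagonal, and $D$ is diagonal. Matrices acting on the user index commute with rational matrices acting on the level index. The backward direction is defined in the same way.

Levels that are congruent modulo $|n-m|$ form a \emph{chain}. If $n=m$, each level is a chain. Different chains do not interact. A scheme must obey two rules.
\begin{enumerate}
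\item For each use of each chain, it fixes in advance any $A$ and $D$ over $\mathbb F$ such that the entries of $A+D$ are algebraically independent over $\mathbb Q$. The choices for different uses may be related in any way.
\item A user may add symbols that it holds, multiply them by fixed elements of $\mathbb F$, and apply fixed derivations of $\mathbb F$ to them.
\end{enumerate}
Message symbols are arbitrary elements of $\mathbb F$ and must be recovered exactly. Rates are measured in symbols per user per time slot. We call $A$ generic if its off-diagonal entries are algebraically independent. Unless stated otherwise, $D$ consists of indeterminates used for nothing else.

We describe a scheme as a finite list of chain uses, and only the number of uses of each chain matters. To see this, suppose that no chain is used more than $N_0$ times. Divide time into frames of $N_0$ slots, start one copy of the scheme in each frame, and advance every copy by one step per frame. In the limit this causal schedule completes one copy per frame.

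\begin{claim}\label{cl:transfer}
Consider a set of nonnegative pairs defined by finitely many inequalities $ad+b\tilde d\le f(n,m,\tilde n,\tilde m)$. Here $a,b\ge0$ are constants, and each $f$ is nonnegative, continuous and homogeneous of degree one. Suppose that, for all integer exponents, algebraic schemes approach every point of the set. Then the set lies in $\mathcal D$ for all real exponents and generic gains.
\end{claim}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

Each chain is itself a channel of the form \eqref{eq:alg}, with $|n-m|\le1$. There are four kinds.
\begin{itemize}
\item An \emph{$\Su$-unit} has exponents $(0,1)$ and acts as $e\mapsto Ae$.
\item A \emph{$\Wu$-unit} has exponents $(2,1)$. After local scaling by $D^{-1}$, it acts as $(e,\sigma)\mapsto(e,Ae+\sigma)$.
\item A \emph{pipe} has exponents $(1,0)$.
\item All other chains are called \emph{neutral}.
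\end{itemize}
Let $g=d_\pf-d_\no$ and $\tilde g=\tilde d_\pf-\tilde d_\no$. Counting residue classes gives the following decomposition. If $m>2n$, there are $2g=m-2n$ $\Su$-units and $n$ chains $(1,2)$. If $3m<2n$, there are $2g=\min(m,2n-3m)$ $\Wu$-units, and the other chains are pipes or chains $(3,2)$. Otherwise $g=0$ and all chains are neutral. Both $m$ and $d_\pf$ are additive over the chains.

\begin{claim}\label{cl:neutral}
Let a neutral chain have $q$ levels and cross exponent $\mu$. For any generic $B$, two uses of it can be combined into $y=B\Pi x+D\Sigma x$, where $\Pi$ and $\Sigma$ are now rational $2q\times2q$ matrices. One of them is invertible, and $\operatorname{rank}\Pi=2\mu$. Moreover, there is a subspace $\mathcal V\subseteq\mathbb Q^{2q}$ with
\[
\dim\mathcal V=2q-\mu,\qquad\dim\Pi\mathcal V=\mu,\qquad\Sigma\mathcal V\oplus\Pi\mathcal V=\mathbb Q^{2q}.
\]
\end{claim}
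\begin{IEEEproof}
See Appendix~\ref{app:neutral}.
\end{IEEEproof}

Let $\pi:\mathbb Q^{2q}\to\mathcal V$ be the linear map with kernel $\Pi\mathcal V$ such that $\pi\Sigma$ is the identity on $\mathcal V$. We extend subspaces and maps to $\mathbb F$ without further comment. An input $x$ with values in $\mathcal V$ is decoded from $\pi y=Dx$. A neutral chain therefore attains its own $d_\pf=q-\mu/2$ without interaction.

Without interaction, a pipe or a $\Wu$-unit carries one symbol per use, and an $\Su$-unit carries none. These rates add up to $d_\no$. By \emph{gain} we mean symbols delivered beyond this baseline. Each scheme below gains one symbol for every two uses of a unit, so serving all $2g$ units gives $d_\pf$.

{\bf Alignment by Differentiation:}
Consider an example. An $\Su$-unit carries messages $e$, the output $Ae$ is fed back, and the senders transmit it again. The receivers now get $A^2e$. The diagonal part of $A^2$ delivers the desired symbols, but the rest is new interference. The next claim removes it. We write $\dg\Lambda$ for the diagonal part of a matrix $\Lambda$.

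\begin{claim}\label{cl:diff}
Consider uses of $\Su$-units in one direction, all with the same $A$. Let $e_1,\dots,e_p$ be inputs of earlier uses, and let $\Lambda_1,\dots,\Lambda_p$ be any $K\times K$ matrices over $\mathbb F$. By local operations alone, the users can subtract $\sum_i(\Lambda_i-\dg\Lambda_i)e_i$ from the output of a later use. The same holds for $\Wu$-units, where the $e_i$ are first inputs and only the second output changes.
\end{claim}
\begin{IEEEproof}
Algebraically independent elements of $\mathbb F$ have linearly independent gradients, by the Jacobian criterion in characteristic zero. Hence there is a derivation $\partial_i$ of $\mathbb F$ with $\partial_iA=\Lambda_i-\dg\Lambda_i$.

For $\Su$-units, the senders add $\partial_ie_i$ to the later input. The receivers subtract $\partial_i(Ae_i)$, which they compute from the earlier output. The net change is
\[
A\,\partial_ie_i-\partial_i(Ae_i)=-(\partial_iA)e_i .
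\]
For $\Wu$-units with earlier inputs $(e_i,\sigma_i)$, the senders add $(\partial_ie_i,\partial_i\sigma_i)$ and the receivers subtract $(\partial_ie_i,\partial_i(Ae_i+\sigma_i))$. The net change is $(0,-(\partial_iA)e_i)$. Summing over $i$ proves the claim.
\end{IEEEproof}

Our second tool lets one hop undo the previous hop, up to a local term.

\begin{claim}\label{cl:phi}
Let $K\ge3$, let $A$ be generic, and let $\circ$ denote the entrywise product. Then $A$, its principal submatrices of order $K-1$, and $A\circ A^T$ are invertible. So are $\Delta=\dg(A^{-1})$ and $\dg(A\Delta A)$. The matrix $\Phi(A)=A^{-1}-\Delta$ is again generic.
\end{claim}
\begin{IEEEproof}
It suffices to check invertibility at one point. Set all off-diagonal entries to $1$. Such a matrix is invertible in every order at least $2$, and $A\circ A^T=A$. At this point $\Delta=\frac{2-K}{K-1}I$ and $\dg(A\Delta A)=(2-K)I$.

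The differential of $\Phi$ sends a zero-diagonal matrix $E$ to the off-diagonal part of $-A^{-1}EA^{-1}$. If this vanishes, then $E=ACA$ for a diagonal $C$. The diagonal of $ACA$ is $A\circ A^T$ times the diagonal of $C$, so $C=0$. The differential is therefore invertible, and the Jacobian criterion shows that $\Phi(A)$ is generic.
\end{IEEEproof}

In Types I and II, we take a generic $A_1$ and put $A_{t+1}=\Phi(A_t)$, $\Delta_t=\dg(A_t^{-1})$ and $\Delta_0=I$. Thus
\begin{equation}\label{eq:inv}
A_t^{-1}=\Delta_t+A_{t+1}.
\end{equation}
If $y_t=A_tx_t$ for $t\ge1$ and $x_0=y_0=0$, it follows that
\begin{equation}\label{eq:back}
A_ty_{t-1}=x_{t-1}-\Delta_{t-1}y_{t-1}.
\end{equation}

\subsection{Type I: $\Su$-units in Both Directions}

The scheme has rounds $t=1,\dots,T$. Odd rounds go forward and even rounds go backward. Round $t$ carries a message signal $s_t$, with $s_T=0$.

Let $C_T$ be a diagonal matrix of new indeterminates. For $t=T-1,\dots,1$ define
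\[
Q_t=\dg(A_t\Delta_tC_{t+1}A_t),\qquad C_t=-Q_t^{-1}\Delta_{t-1}.
\]
The diagonal of $Q_t$ is the image of the diagonal of $C_{t+1}$ under the invertible matrix $(A_t\circ A_t^T)\Delta_t$. By induction, the diagonal entries of each $Q_t$, and those of each $C_t$, are algebraically independent over $\mathbb Q(A_1)$. In particular, these matrices are invertible.

\emph{Stage 1.} For $t=1,\dots,T$, the senders of round $t$ transmit
\[
x_t=s_t-C_ty_{t-1}
\]
over a unit with matrix $A_t$. The other side receives $y_t=A_tx_t$.

\emph{Stage 2.} We revisit the rounds in the order $t=T-1,\dots,1$. By then the senders of round $t$ know $s_{t+1}$, and they have received $y_{t-1}$ and $y_{t+1}$. They transmit
\[
u_t=\Delta_ts_{t+1}+y_{t+1}+y_{t-1}
\]
over a second unit with matrix $A_t$. Since $s_{t+1}=x_{t+1}+C_{t+1}A_tx_t$, equation \eqref{eq:inv} gives
\[
u_t=A_t^{-1}x_{t+1}+\Delta_tC_{t+1}A_tx_t+y_{t-1}.
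\]
By \eqref{eq:back}, the output is
\[
A_tu_t=x_{t+1}+x_{t-1}+A_t\Delta_tC_{t+1}A_tx_t-\Delta_{t-1}y_{t-1}.
\]
The receivers sent $x_{t+1}$ and $x_{t-1}$ themselves, so they remove both. Claim~\ref{cl:diff} replaces the matrix in front of $x_t$ by its diagonal part. What remains is
\[
Q_tx_t-\Delta_{t-1}y_{t-1}=Q_t(x_t+C_ty_{t-1})=Q_ts_t .
\]
They decode $s_t$, which is what they need as the senders of round $t-1$.

The scheme delivers $T-1$ message signals with $2T-1$ unit uses. As $T\to\infty$, each direction gains one symbol per two uses.

\begin{remark}[Why Three Pairs]
For $K=2$, the inverse of a zero-diagonal matrix has zero diagonal, so $\Delta_t$ and $Q_t$ vanish. The desired symbol travels along paths $k\to\tilde i\to j\to\tilde k$. Without direct links, such a path needs three distinct pairs. $\Box$
\end{remark}

\subsection{Type II: $\Wu$-units Forward and $\Su$-units Backward}

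Round $t$ now carries forward messages $e_t,s_t,s_t'$ and a backward message $\tilde s_t$. The messages of round $T$ are zero. All units of round $t$ use the matrix $A_t$. Take $C_T$ as before and put $C_t=\dg(A_tC_{t+1}A_t)$. The argument used in Type I shows that every $C_t$ is invertible.

\emph{Stage 1.} For $t=1,\dots,T$, users $1,\dots,K$ send $(e_t,\ s_t+C_ty_{t-1})$ over a $\Wu$-unit. Users $\tilde1,\dots,\tilde K$ receive $e_t$ and
\[
z_t=A_te_t+s_t+C_ty_{t-1}.
\]
They reply with $x_t=C_t^{-1}(\tilde s_t+z_t)$ over an $\Su$-unit, whose output is $y_t=A_tx_t$.

\emph{Stage 2.} For $t=T-1,\dots,1$, users $\tilde1,\dots,\tilde K$ already know $s_{t+1}$. Over an $\Su$-unit they send
\[
z_{t+1}-s_{t+1}+\Delta_te_{t+1}-e_t=A_t^{-1}e_{t+1}+C_{t+1}A_tx_t-e_t .
\]
With Claim~\ref{cl:diff}, the output is
\[
e_{t+1}+C_tx_t-A_te_t=e_{t+1}+\tilde s_t+s_t+C_ty_{t-1}.
\]
Users $1,\dots,K$ know every term on the right except $\tilde s_t$, so they decode it. They then form
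\[
v_t=C_t^{-1}(\tilde s_t+s_t)=x_t-y_{t-1}-C_t^{-1}A_te_t
\]
and send $(v_t,\ s_t'-y_t-\Delta_{t-1}y_{t-1})$ over a $\Wu$-unit. The first output reveals $s_t$. By \eqref{eq:back}, the second output is
\[
s_t'-x_{t-1}-A_tC_t^{-1}A_te_t .
\]
Claim~\ref{cl:diff} makes the matrix in the last term diagonal. The receivers know $x_{t-1}$ and $e_t$, so they decode $s_t'$.

In each round $t<T$, two $\Wu$-unit uses deliver three symbols and two $\Su$-unit uses deliver one. Each direction gains one symbol.

\subsection{Type III: Free Feedback over a Neutral Chain}

Here two uses of a backward neutral chain carry their full load, a message $\tilde s$ with values in $\mathcal V$. They also serve forward units. We use the notation of Claim~\ref{cl:neutral}.

\emph{Serving $\Su$-units.} Take $B=\Phi(A)=A^{-1}-\Delta$. The backward channel then reads
\[
y=A^{-1}\Pi x+Lx,\qquad L=D\Sigma-\Delta\Pi,
\]
and $L$ acts separately at each user. Let $E$ be a rational $2q\times\mu$ matrix whose range is a complement of $\mathcal V$.

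First, $\mu$ forward unit uses carry messages $e$ and produce $z=Ae$. The backward input is
\[
x=Ez+v,\qquad v=D^{-1}(\tilde s-\pi LEz),
\]
where $v$ has values in $\mathcal V$. Since $\pi L=D$ on $\mathcal V$, we have $\pi Lx=\tilde s$. Users $1,\dots,K$ compute $y-\Pi Ee=A^{-1}\Pi v+Lx$ and apply $\pi$ to decode $\tilde s$. Subtracting $LD^{-1}\tilde s$ then leaves
\[
u=A^{-1}\Pi v+Mz,\qquad M=L(E-D^{-1}\pi LE).
\]
As $\pi M=0$, the signal $u$ has values in the $\mu$-dimensional space $\Pi\mathcal V$. Its coordinates are sent over $\mu$ further unit uses with matrix $A$. The receivers remove $\Pi v$, which they know. With Claim~\ref{cl:diff}, user $\tilde k$ is left with
\[
\Big(\sum_jA_{kj}A_{jk}M_j\Big)e_k,
\]
where $M_j$ is the block of $M$ at user $j$, and $e_k\in\mathbb F^\mu$ holds the messages of user $k$.

It remains to show that this matrix is invertible. Its determinant is a Laurent polynomial in the entries of $D$ over $\mathbb Q(A)$, so one nonzero value suffices. Evaluate it at $D=\gamma\Delta$, where $\gamma\ne0$ is a rational number that makes $L_0=\gamma\Sigma-\Pi$ invertible. Then $M=\Delta M_0$ with $M_0=L_0(E-\gamma^{-1}\pi L_0E)$. The map $M_0$ is injective because $E$ is injective modulo $\mathcal V$. The matrix above becomes $(A\Delta A)_{kk}M_0$, which is invertible by Claim~\ref{cl:phi}.

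The gain is $\mu/2$ per backward use.

\emph{Serving $\Wu$-units.} Now take $B=A$. The map $\pi\Pi$ has rank $\mu$, and $\ker\Pi$ has dimension $2q-2\mu$. Hence $\Pi\pi\Pi$ has rank at least $r=3\mu-2q$. If $r>0$, choose rational matrices $E$ and $F$ with $F\Pi\pi\Pi E=I_r$.

First, $r$ forward unit uses carry messages $(e,\sigma)$ and produce $e$ and $z=Ae+\sigma$. The backward input is
\[
x=Ee+D^{-1}(\tilde s-\pi\Pi Ez).
\]
Then $\pi y=\tilde s-\pi\Pi E\sigma+D\pi\Sigma Ee$, so users $1,\dots,K$ decode $\tilde s$. They can therefore form
\[
v=D^{-1}(\tilde s-\pi\Pi E\sigma).
\]
The difference $x-v$ is an $\mathbb F$-linear function of $e$ alone. So they also know
\[
\zeta=F(y-D\Sigma v)=AF\Pi v+\Lambda(e)
\]
for a fixed $\mathbb F$-linear map $\Lambda$.

Over $r$ further unit uses they send $(F\Pi v,\ \sigma'-\zeta)$, where $\sigma'$ holds new messages. The first output is $D^{-1}(F\Pi\tilde s-\sigma)$, which reveals $\sigma$. The second is $\sigma'-\Lambda(e)$. With Claim~\ref{cl:diff} and their knowledge of $e$, the receivers decode $\sigma'$.

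The gain per backward use is $r/2$, which is $\mu$ minus the chain's $d_\pf$.

\subsection{Type IV: Paid Feedback}

The schemes above work for arbitrary message symbols. A backward message symbol can therefore be given up and replaced by a feedback symbol.

\emph{Serving $\Wu$-units.} A first use carries $(e,\sigma)$. One feedback symbol returns $Ae+\sigma$, so the senders learn $Ae$. A second use carries $(Ae,\sigma')$. Its first output reveals $\sigma$. Its second output is $\sigma'+A^2e$, which reveals $\sigma'$ by Claim~\ref{cl:diff}. One backward symbol thus yields a gain of one.

\emph{Serving $\Su$-units.} For later use, let the feedback link take $q$ symbols from each user and apply an $\mathbb F$-linear map $G$ with $q\times q$ blocks $G_{ji}$. Assume that, for each $k$, the matrix $G_{-k}$ obtained by deleting block row and block column $k$ is invertible. Giving up one message symbol is the case $q=1$, $G=I$. Put
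\[
F_j=(1,j,\dots,j^{K-2})^T\otimes I_q .
\]
First, $(K-1)q$ unit uses with matrix $A$ carry messages $e$. User $\tilde i$ applies $F_i^T$ to its outputs and feeds back the result. User $j$ applies $F_j$ to what it receives, and sends the result over $(K-1)q$ further unit uses with matrix $A$. With Claim~\ref{cl:diff}, user $\tilde k$ obtains
\[
\sum_{i,j\ne k}A_{kj}F_j\,G_{ji}\,F_i^TA_{ik}\;e_k .
\]
The matrix in front of $e_k$ is a product of three square matrices. The middle one is $G_{-k}$, and the outer two are scaled block Vandermonde matrices. All three are invertible, so the gain is $(K-1)q$.

\subsection{Combining the Types}

Suppose first that $3m<2n$ and $3\tilde m<2\tilde n$. Then \eqref{eq:sum} reads $d+\tilde d\le d_\no+\tilde d_\no$. Starting from $(d_\no,\tilde d_\no)$, Type IV moves rate one for one in either direction, up to the limits \eqref{eq:pf}. This covers $\mathcal R(1)$.

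In every other case we may assume, by symmetry, that $g\ge\tilde g$. If $\tilde g>0$, then Type I or Type II, with the directions exchanged if necessary, gives both directions the gain $\tilde g$. The backward rate is now $\tilde d_\pf$. If $g=\tilde g$ we are done. Otherwise we serve the remaining forward units by Type III, and then by Type IV. There are two cases.

\emph{Case $m>2n$.} The cross exponents of the backward neutral chains add up to $\tilde m-2\tilde g$. So a total forward gain of up to $\tilde m/2$ is free. Each backward symbol given up adds $K-1$ more. We obtain every point that satisfies \eqref{eq:pf} and \eqref{eq:cut1} with $\kappa=1$.

\emph{Case $3m<2n$.} Here $3\tilde m\ge2\tilde n$, so every backward chain is neutral or an $\Su$-unit. In both cases the chain supplies a free gain equal to its cross exponent minus its $d_\pf$. The total is $\tilde m-\tilde d_\pf$, and each backward symbol given up adds one. We obtain every point that satisfies \eqref{eq:pf} and $d-d_\no\le\tilde m-\tilde d$. In this case the last inequality is \eqref{eq:sum}.

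Claim~\ref{cl:transfer} now gives Theorem~\ref{thm:in}.

\section{Proof of Outer Bound}\label{sec:out}

We first enhance the channel. Put $V_{ki}=P^{m/2}X_{ki}+Z'_{ki}$, and replace the forward outputs by
\[
Y_{ki}=P^{n/2}h_{kk}X_{ki}+\sum_{j\ne k}h_{kj}V_{ji}+Z''_{ki},
\]
where all $Z'$ and $Z''$ are independent $\mathcal N(0,\eta)$. Do the same in the backward direction. For a small $\eta>0$ that depends only on the gains, the new noise covariance is at most $I$. Users with common randomness can then add Gaussian noise to recreate the original channel, and we may fix the best value of that randomness. It thus suffices to bound deterministic codes for the enhanced channel.

Below, the constants in $O(N)$ do not depend on $P$, and $\epsilon_N\to0$ for each fixed $P$. The energy constraint and the Gaussian entropy bound give
\begin{align}
\sum_ih(Y_{ki})&\le N\max(n,m)\,\ell+O(N),\label{eq:hy}\\
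\sum_ih(Y_{ki}|V_{ki})&\le N\max(n-m,m)\,\ell+O(N).\label{eq:hyv}
\end{align}
For \eqref{eq:hyv}, subtract $P^{(n-m)/2}h_{kk}V_{ki}$ from $Y_{ki}$ before bounding its variance.

\subsection{Proof of \eqref{eq:cut1} and \eqref{eq:cut2} with $\kappa=K-1$}

Place user $k$ and all users $\tilde j$ with $j\ne k$ on one side of a cut. The only forward link leaving this side is $k\to\tilde k$. The backward links leaving it end at the $K-1$ users $j\ne k$. The cutset bound gives
\[
R_k+\sum_{j\ne k}\tilde R_j\le\big(n+(K-1)\max(\tilde n,\tilde m)\big)\ell+O(1).
\]
Average over $k$ and use $\max(\tilde n,\tilde m)=\tilde d_\pf+\tilde m/2$. This gives \eqref{eq:cut1}, and \eqref{eq:cut2} follows by symmetry.

\subsection{Proof of \eqref{eq:pf}}

Fix $j\ne k$. Let $\Omega$ consist of all messages except $W_j$, and all noise sequences except the forward sequences $Z_j'$ and $Z_j''$. Put $\Omega_i=(\Omega,V_j^{i-1},Y_j^{i-1})$. By induction on time, $\Omega_i$ determines every output before time $i$ and every input at time $i$ other than $X_{ji}$. Fano's inequality gives
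\begin{align*}
N(R_j-\epsilon_N)&\le I(W_j;V_j^N,Y_j^N|\Omega)\\
&=\sum_i\big[h(V_{ji}|\Omega_i)+h(Y_{ji}|V_{ji},\Omega_i)-h(Z'_{ji},Z''_{ji})\big]\\
&\overset{(a)}{\le}\sum_ih(V_{ji}|\Omega_i)+N(n-m)^+\ell+O(N),\\
N(R_k-\epsilon_N)&\le I(\Omega;Y_k^N)\le\sum_i\big[h(Y_{ki})-h(Y_{ki}|\Omega_i)\big]\\
&\overset{(b)}{\le}N\max(n,m)\,\ell-\sum_ih(V_{ji}|\Omega_i)+O(N).
\end{align*}
In $(a)$, the only part of $Y_{ji}$ not fixed by $(V_{ji},\Omega_i)$ is $Z''_{ji}-P^{(n-m)/2}h_{jj}Z'_{ji}$. In $(b)$, we use \eqref{eq:hy} and the fact that $\Omega_i$ determines $Y_{ki}-h_{kj}V_{ji}$. Adding the two bounds gives $R_j+R_k\le2d_\pf\ell+O(1)$. Averaging over $j\ne k$ gives $d\le d_\pf$. The backward bound is symmetric.

\subsection{Proof of \eqref{eq:sum}}

List the $2N$ channel uses as $t=1,\dots,2N$, placing each forward use just before the simultaneous backward use. In this subsection, $V_{kt}$ and $Y_{kt}$ denote the variables of pair $k$ at use $t$, in whichever direction it goes.

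Let $U_t$ consist of all $V$ variables before use $t$. Let $\Theta_k$ consist of $W_k$, $\tilde W_k$ and the two $Z''$ sequences of pair $k$. Then $(\Theta_k,U_t)$ determines the earlier outputs of pair $k$ and its input at use $t$. The joint law therefore factors as
\[
\prod_k\Big[p(\theta_k)\prod_tp(v_{kt}|\theta_k,u_t)\Big].
\]
Consequently, the $K$ pairs $(\Theta_k,V_{kt})$ are independent given $U_t$. Put $\varphi_k=\sum_th(V_{kt}|U_t)$.

Fix $k$. At any moment, let $a$ consist of the message and outputs of user $k$, and let $b$ consist of those of user $\tilde k$. Let $\tau$ consist of the $V$ variables that the pair has produced so far. We track $I(a;b|\tau)$, which starts at zero.

At a forward use, $V_{kt}$ is a function of $a$ plus independent noise. Appending it to $\tau$ cannot increase $I(a;b|\tau)$. Appending $Y_{kt}$ to $b$ then increases it by
\begin{align*}
I(a;Y_{kt}|b,\tau)&\le h(Y_{kt}|V_{kt})-h(Y_{kt}|\Theta_k,U_t,V_{kt})\\
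&\overset{(a)}{=}h(Y_{kt}|V_{kt})-h\Big(\sum_{j\ne k}h_{kj}V_{jt}\,\Big|\,U_t\Big)\\
&\overset{(b)}{\le}h(Y_{kt}|V_{kt})-h(V_{k+1,t}|U_t)-\log|h_{k,k+1}| .
\end{align*}
Both $(a)$ and $(b)$ use the conditional independence, and $k+1$ is taken modulo $K$. Backward uses are symmetric. At the end of the code we therefore have
\begin{equation}\label{eq:db1}
I(a;b|\tau)\le\sum_th(Y_{kt}|V_{kt})-\varphi_{k+1}+O(N).
\end{equation}

At that point, Fano's inequality gives
\begin{equation}\label{eq:db2}
I(a;b|\tau)\ge I(W_k;b|\tau)+I(a;\tilde W_k|W_k,\tau)\ge H(W_k,\tilde W_k|\tau)-N\epsilon_N .
\end{equation}
Conditional independence also gives
\begin{equation}\label{eq:db3}
I(W_k,\tilde W_k;\tau)\le I(\Theta_k;U_{2N+1})=\sum_tI(\Theta_k;V_{kt}|U_t)=\varphi_k+O(N).
\end{equation}
Combining \eqref{eq:db1}--\eqref{eq:db3}, we get
\[
N(R_k+\tilde R_k-\epsilon_N)\le\sum_th(Y_{kt}|V_{kt})+\varphi_k-\varphi_{k+1}+O(N).
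\]
The $\varphi$ terms cancel when we sum over $k$. Applying \eqref{eq:hyv} in both directions proves \eqref{eq:sum}.

\section{Two-way IC with Forward Messages Only}\label{sec:one}

We now prove Theorem~\ref{thm:one}. Setting $\tilde d=0$ in Theorem~\ref{thm:out} gives
\[
d\le\min\big\{d_\pf,\ \max(n-m,m)+\max(\tilde n-\tilde m,\tilde m),\ n+(K-1)\max(\tilde n,\tilde m)\big\}.
\]
In each of the three regimes this equals the stated value. By Claim~\ref{cl:transfer}, it remains to reach that value in the algebraic model. In the third regime the baseline already does so.

Suppose that $m>2n$. In Type IV, let $G$ be one whole use of the backward channel, with the same matrices $(B,D)$ on all chains. Then $q=\max(\tilde n,\tilde m)$. When its coordinates are ordered by level, $G_{-k}$ is block triangular. Its diagonal blocks are principal submatrices of order $K-1$ of $B$, $D$ or $B+D$, all of which are invertible. Each backward use therefore gives a gain of $(K-1)\max(\tilde n,\tilde m)$, until all forward units are served.

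Suppose that $3m<2n$. If $\tilde n-\tilde m\ge\tilde m$, spend the $\tilde d_\no=\tilde n-\tilde m$ backward message symbols on Type IV. Otherwise, recall that Type IV only requires the senders to learn $Ae$, and that both sides already know $e$. Use the backward channel with cross matrix $A$, and put the signals $e$ of $\tilde m$ unit uses on its top $\tilde m$ levels. Users $1,\dots,K$ subtract the direct-link terms, which they know, and obtain all $\tilde m$ signals $Ae$. Each backward use then gives a gain of $\tilde m$. This completes the proof.

\section{Discussion}

\subsection{Net Feedback Gain}

Let $K\ge3$ and let the gains be generic. The bounds determine, for all exponents, when the forward GDoF can exceed $d_\no$ while the backward GDoF stays at $\tilde d_\no$. This happens exactly in the two cases
\[
m>2n,\ \ \tilde m>0\qquad\text{and}\qquad 0<3m<2n,\ \ 3\tilde m>2\tilde n .
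\]
In both cases, Theorem~\ref{thm:in} contains $(d_\no+\epsilon,\tilde d_\no)$ for small $\epsilon>0$. Outside them, one of \eqref{eq:pf}, \eqref{eq:sum} and \eqref{eq:cut1} excludes that point. Under very strong forward interference, any backward cross links with a positive exponent therefore provide some free feedback.

If $m>2n$ and $\tilde m=0$, feedback is not free, but each unit of backward GDoF buys $K-1$ units of forward GDoF. For two users, one bit on such a feedback link buys at most one bit~\cite{VSA}.

\subsection{What Remains Open}

We have not determined the whole region when \eqref{eq:bal} fails, but the gap shrinks as $K$ grows. Suppose that $m-2n>\tilde m$, and let $(d,\tilde d)$ satisfy the outer bound. Then
\[
\Big(d,\ \big(\tilde d-\tfrac{d}{K-1}\big)^+\Big)\in\mathcal D .
\]
If the second coordinate is positive, this point lies in $\mathcal R(1)$. If it is zero, Theorem~\ref{thm:one} applies.

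Our results concern GDoF only. Like other forms of real alignment, the schemes need exact knowledge of the gains and very large $P$. We do not claim a constant gap to capacity.

\section{Conclusion}

For three or more pairs with generic gains, we found the tradeoff between the forward and backward sum GDoF under condition \eqref{eq:bal}, and the sum GDoF for all exponents when only one direction carries messages. The need for mismatched directions turns out to be special to two pairs. With a third pair, strong cross links can take over the work of the direct links in both directions at once. Natural next problems are the region outside \eqref{eq:bal} and networks whose cross links have unequal exponents.

\appendices

\section{Proof of Claim~\ref{cl:transfer}}\label{app:transfer}

Fix $\epsilon>0$. For small $\delta_0$, we can choose $\delta,\tilde\delta\in[\delta_0,(1+\epsilon)\delta_0]$ such that $(n-m)/\delta$ and $(\tilde n-\tilde m)/\tilde\delta$ are integers. Put $n'=\lfloor n/\delta\rfloor$ and $m'=\lfloor m/\delta\rfloor$. Then
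\[
\theta:=n-n'\delta=m-m'\delta\ge0 .
\]
Define $\tilde n'$ and $\tilde m'$ in the same way. Fix an algebraic scheme for these integer exponents, scheduled over finitely many time slots. We simulate it on the Gaussian channel.

\emph{Finite alphabets.} Let $\mathbb F=\mathbb Q(\xi_1,\dots,\xi_r)$. Restrict the message symbols to the set $\mathcal X$ of polynomials with degree less than $b$ in each variable and coefficients in $\{0,\dots,Q-1\}$. Thus $|\mathcal X|=Q^{b^r}$.

Every input or output symbol is a sum of fixed linear differential operators, with coefficients in $\mathbb F$, applied to message symbols. Multiply it by one common denominator of all these coefficients. The result is an integer polynomial with degree less than $b+c$ in each variable and coefficients of size $O_b(Q)$. Here $c$ depends only on the scheme. Hence all possible inputs and outputs, and all differences between them, lie in a set $\mathcal S$ with
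\[
|\mathcal S|\le(c_bQ)^{(b+c)^r},
\]
where $c_b$ does not depend on $Q$. Choose $b$, and then $Q$, so large that $\log|\mathcal X|\ge(1-\epsilon)\log|\mathcal S|$.

\emph{Real symbols.} Consider a forward chain use with matrices $(A,D)$. By algebraic independence, sending the entries of $A+D$ to the gains $h_{kj}$ defines a field isomorphism $\mathbb Q(A,D)\to\mathbb Q(h)$. The dimension of $\mathbb F$ over the first field is at most countable, and the dimension of $\mathbb R$ over the second is uncountable. Mapping a basis to independent reals gives an injective $\mathbb Q$-linear map $\iota:\mathbb F\to\mathbb R$ with
\begin{equation}\label{eq:iota}
\iota(A_{kj}x)=h_{kj}\,\iota(x)\quad(j\ne k),\qquad\iota(D_{kk}x)=h_{kk}\,\iota(x).
\end{equation}
If $n=0$, then $D$ does not occur in \eqref{eq:alg}, and we use only the cross gains. Backward uses are treated in the same way. There are finitely many maps $\iota$ in all.

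\emph{Packing.} Run $\nu$ copies of the scheme in parallel. For $x\in\mathcal S^\nu$, put $\langle x\rangle=\sum_{i=1}^\nu\rho_i\,\iota(x_i)$. Draw the weights $\rho_i$ independently and uniformly from $[0,\nu^2|\mathcal S|^\nu]$. Let $c_0>0$ be the least value of $|\iota(s)|$ over all the maps and all nonzero $s\in\mathcal S$. For each nonzero $x\in\mathcal S^\nu$,
\[
\Pr\{|\langle x\rangle|<\nu\}\le\frac{2}{c_0\,\nu\,|\mathcal S|^\nu}.
\]
By the union bound, for large $\nu$ there are weights such that
\[
\nu\le|\langle x\rangle|\le c_1\nu^3|\mathcal S|^\nu
\]
for every map and every nonzero $x\in\mathcal S^\nu$. Here $c_1$ does not depend on $\nu$. Take $\nu$ to be the largest integer for which the upper bound is at most $P^{\delta_0/2}/2$. Then $\nu\log|\mathcal S|\sim\delta_0\ell$ as $P\to\infty$.

\emph{Levels.} Let $\beta=P^{\delta/2}$ and $q=\max(n',m')$. If its algebraic inputs are $x_k[1],\dots,x_k[q]$, user $k$ transmits
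\[
X_k=P^{-\theta/2}\sum_{l=1}^q\beta^{-l}\langle x_k[l]\rangle,
\]
using on each level the map $\iota$ of that level's chain. For large $P$ we have $|X_k|\le1$. The terms that arrive with the same nonnegative power of $\beta$ belong to one chain. By \eqref{eq:iota},
\[
Y_k=\sum_{l=1}^q\beta^{q-l}\langle y_k[l]\rangle+O(1)+Z_k,
\]
where the $y_k[l]$ are the algebraic outputs, and the $O(1)$ term collects the negative powers of $\beta$.

The receiver decodes the levels from the top. After division by $\beta^{q-l}$, the possible values on level $l$ are at least $\nu$ apart, while the lower levels contribute $O(1)$. For large $P$, all levels are therefore recovered if $|Z_k|<\nu/4$. The backward direction works in the same way. Inputs are clipped to $[-1,1]$, which matters only after an error. The number of time slots is fixed, so the whole simulation succeeds with probability tending to one.

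\emph{Outer code.} Repeat the simulation independently, and use independent random outer codes with uniform letters. Averaged over the other codebooks, each message sees a memoryless channel whose letter error probability tends to zero as $P\to\infty$. By Fano's inequality and the channel coding theorem, each algebraic message symbol yields
\[
(1-o(1))\,\nu\log|\mathcal X|\ge(1-\epsilon-o(1))\,\delta_0\ell
\]
reliable bits. By homogeneity, $\mathcal D$ contains $1-\epsilon$ times the given set for the exponents $\delta_0(n',m',\tilde n',\tilde m')$. These exponents tend to $(n,m,\tilde n,\tilde m)$ as $\delta_0,\epsilon\to0$.

Finally, let $(d,\tilde d)$ lie in the set for $(n,m,\tilde n,\tilde m)$, and let $\epsilon'>0$. Since each $f$ is continuous and nonnegative, the point $((d-\epsilon')^+,(\tilde d-\epsilon')^+)$ lies in the set for all nearby exponents. The claim follows because $\mathcal D$ is closed.

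\section{Proof of Claim~\ref{cl:neutral}}\label{app:neutral}

Both uses have cross matrix $B$. In each case below, the ranks and dimensions can be read from the definitions. It remains to check that $x\in\mathcal V$ and $\Sigma x\in\Pi\mathcal V$ force $x=0$.

\emph{Exponents $(1,1)$.} Use the direct matrices $D$ and $2D$. Then $\Pi=I$ and $\Sigma=\operatorname{diag}(1,2)$, and we let $\mathcal V$ be the span of $(1,1)$.

\emph{Exponents $(\mu-1,\mu)$ with $\mu\ge2$.} Use $D$ twice, so that $\Pi=I$ and $\Sigma=\Gamma\oplus\Gamma$. Let $\mathcal V=\{(v,Jv):v\in\mathbb Q^\mu\}$, where $(Jv)_l=l\,v_{l+1}$ for $l<\mu$ and $(Jv)_\mu=0$. The vector $\Sigma(v,Jv)$ lies in $\mathcal V$ only if $(J\Gamma-\Gamma J)v=0$. Since $J\Gamma-\Gamma J=\operatorname{diag}(1,\dots,1,1-\mu)$, this forces $v=0$.

\emph{Exponents $(\mu+1,\mu)$ with $\mu\ge2$.} Use $D$ twice, so that $\Sigma=I$ and $\Pi=\Gamma\oplus\Gamma$. Define $(Jv)_1=v_\mu$ and $(Jv)_l=l\,v_{l-1}$ for $2\le l\le\mu$. Let
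\[
\mathcal V=\{((v,p),(Jv,p')):v\in\mathbb Q^\mu,\ p,p'\in\mathbb Q\}.
\]
Then $\Pi\mathcal V=\{((0,w),(0,Jw)):w\in\mathbb Q^\mu\}$.

Consider a vector that lies in both spaces. The first coordinates of the two halves give $v_1=v_\mu=0$. For $l<\mu$ we also have $v_{l+1}=w_l$ and $(Jv)_{l+1}=(Jw)_l$. At $l=1$, the last equation gives $w_\mu=2v_1=0$. For $2\le l<\mu$, it gives $(l+1)v_l=l\,v_l$. Hence $v=w=0$, and the vector is zero.

\end{document}
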